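# Existence and uniqueness criteria for pseudomonotone generalized polynomial variational inequalities with a proper map of odd degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the generalized variational inequality defined by polynomial maps $f,g$ and a closed convex set $K$. Wang, Huang and Xu (Optim Lett 14:1571–1582, 2020) proved its unique solvability under strict monotonicity and two conditions on the leading tensors. We assume instead that $g$ is proper with odd topological degree and that $f$ is pseudomonotone with respect to $g$ on $K$. We then give necessary and sufficient conditions for the problem to be solvable, with a unique value of $g(x)$, on every nonempty closed convex subset of $K$. The solution $x$ itself is unique if $g$ is also injective on $g^{-1}(K)$. This criterion strictly contains the earlier theorem. Suppose further that $f$ is monotone with respect to $g$ on $K$, that the leading tensor of $g$ has even order, and that the leading tensors satisfy a nondegeneracy condition. We prove that a uniform monotonicity inequality of power type then holds automatically, and that the solution value is locally Hölder continuous in the constant term of $f$. The exponent is explicit, and it is optimal in the class of injective $g$ when both leading tensors have even order.

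**Keywords** Generalized variational inequality · Polynomial function · Pseudomonotone function · Topological degree · Hölder stability · Tensor

## 1 Introduction

Throughout the paper, $K\subseteq\mathbb R^n$ is nonempty, closed and convex. Given continuous maps $f,g:\mathbb R^n\to\mathbb R^n$, Noor's *generalized variational inequality* $GVI(g,f,K)$ [9] asks for a point $x$ with

$$g(x)\in K,\qquad \langle f(x),w-g(x)\rangle\ge0\quad\text{for all }w\in K.$$

If $x$ is a solution, we call $g(x)$ a *solution value*. The choice $g(x)=x$ gives the classical variational inequality [4].

Pang and Yao [10] proved an existence and uniqueness theorem based on strong monotonicity, a property that polynomial maps often lack. For the *generalized polynomial variational inequality* (GPVI), the data are

$$f(x)=\sum_{i=1}^{m-1}\mathcal A^{(i)}x^{m-i}+a,\qquad g(x)=\sum_{i=1}^{l-1}\mathcal B^{(i)}x^{l-i}+b,\tag{1}$$

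where $m,l\ge2$ and the leading tensors $\mathcal A^{(1)},\mathcal B^{(1)}$ have orders $m,l$. We write $f^\infty(x)=\mathcal A^{(1)}x^{m-1}$ and $g^\infty(x)=\mathcal B^{(1)}x^{l-1}$ for the homogeneous parts of degrees $m-1$ and $l-1$. Wang, Huang and Xu obtained the following result [14, Theorem 2].

**Theorem 1** *Let $n\ge2$, let $f,g$ be given by (1), and let $g(0)\in K$. Assume that*

(a) *$\langle f(x)-f(y),g(x)-g(y)\rangle>0$ for all distinct $x,y\in g^{-1}(K)$;*

(b) *$\langle f^\infty(x),g^\infty(x)\rangle\ne0$ for all $x\ne0$;*

(c) *one of $\mathcal A^{(1)},\mathcal B^{(1)}$ has even order $\max\{m,l\}$ and is positive definite.*

*Then $GVI(g,f+q,K)$ has exactly one solution for each $q\in\mathbb R^n$.*

Related theorems are known for tensor variational inequalities [15], polynomial complementarity problems [5], and polynomial variational inequalities [7]. Bai, Huang and Zheng [1] developed the theory for weakly homogeneous pairs. For $K=\mathbb R^n_+$, Pham and Nguyen [11] proved existence theorems, Hölder error bounds, and uniqueness for $P$-function pairs. In this line of work, the algebraic or asymptotic structure is used to obtain existence. Uniqueness comes from a hypothesis such as (a), which excludes a second solution directly. This leaves two questions. *Can the polynomial structure produce uniqueness by itself? Can it also supply a quantitative substitute for strong monotonicity?*

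We answer both questions when $g$ is proper and has odd topological degree.

- For pseudomonotone pairs, Theorem 2 characterizes the existence of exactly one solution value on every nonempty closed convex subset of $K$. It involves no leading tensors.
- Theorem 3 shows that, for existence and uniqueness of the solution value, (a) can be weakened to monotonicity and (c) to "$l$ is even". The assumption $g(0)\in K$ can be dropped. If $g^\infty$ vanishes only at the origin, then (b) is needed only where $g^\infty(x)$ is parallel to $K$.
- Under these weaker hypotheses, Theorem 3 also gives uniform monotonicity of power type and Hölder stability. For injective $g$, the Hölder exponent is $1/\big((m-1)(l-1)^{n-1}\big)$. It is attained for all even $m,l$ and all $n\ge2$.

Condition (a) makes $g$ injective on $g^{-1}(K)$, so Theorem 1 is a special case. Without an injectivity assumption, only the solution value need be unique. The set $K$ need not be semialgebraic or have interior points. Our results are specific to polynomials: they do not contain the nonpolynomial results of [1], and the uniqueness assertion fails for weakly homogeneous maps (Example 3).

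The main tool is an inequality of Remez type for a polynomial on the fibres of $g$ (Proposition 1). Its proof uses two known ideas: counting real preimages modulo two, as in [2], and logarithmic rescaling, as in [13]. Remez inequalities for branches of algebraic functions appear in [16], with constants that depend on the curve. We need a constant that depends only on the degrees and the dimension. The existence half of Theorem 2 adapts the classical recession argument for pseudomonotone problems [3].

Section 2 proves the fibre inequality. Section 3 contains the main theorems, examples, and corollaries for subclasses of the GPVI. Section 4 concludes the paper.

## 2 Preliminaries

From now on, $f$ and $g$ are given by (1), with $n\ge1$. Put $X=g^{-1}(K)$ and $V=\operatorname{span}(K-K)$. Let $K^\infty$ be the recession cone of $K$, and let $P_C$ be the projection onto a closed convex set $C$. A point $x$ lies *over* a set $S$ if $g(x)\in S$. For an interval $I$, we write $u+Iv=\{u+tv:t\in I\}$.

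**Definition 1** The map $f$ is *monotone with respect to $g$ on $K$* if $\langle f(x)-f(y),g(x)-g(y)\rangle\ge0$ for all $x,y\in X$. It is *pseudomonotone with respect to $g$ on $K$* if, for all $x,y\in X$,

$$\langle f(y),g(x)-g(y)\rangle\ge0\ \Longrightarrow\ \langle f(x),g(x)-g(y)\rangle\ge0.$$

Monotonicity implies pseudomonotonicity.

We recall some degree theory [8]. The map $g$ is *proper* if $\|g(x)\|\to\infty$ as $\|x\|\to\infty$. In that case the Brouwer degree of $g$ at $u$, taken on a ball containing $g^{-1}(u)$, does not depend on $u$. We denote it by $\deg g$. If $\deg g\ne0$, then $g$ is surjective. The number of preimages of a regular value is congruent to $\deg g$ modulo two.

For proper $g$ with odd $\deg g$, let $k$ be the largest number of real preimages of a regular value. Bézout's theorem gives $1\le k\le(l-1)^n$, and $k=1$ if $g$ is injective. Set

$$N=(m-1)(l-1)^{n-1},\qquad \theta=kN,\qquad \beta=\frac{m-1}{l-1}.\tag{2}$$

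Note that $\theta\ge\beta$. We use two further published results.

*Perron's theorem* [12]. Let $F_0,\dots,F_n$ be real polynomials in $n$ variables, of positive degrees $d_0,\dots,d_n$. There is a nonzero real polynomial $R$ with $R(F_0,\dots,F_n)=0$ whose weighted degree, for the weights $d_0,\dots,d_n$, is at most $d_0\cdots d_n$.

*Growth dichotomy* [6, Lemma 1.7]. A semialgebraic function on $(0,1]$ either vanishes near $0$ or equals $cr^\alpha(1+o(1))$ as $r\downarrow0$, with $c\ne0$ and $\alpha\in\mathbb Q$.

The first lemma encodes the values of a polynomial on the real fibres of $g$ in the signs of a single polynomial.

**Lemma 1** *Let $g$ be proper with odd $\deg g$, and let $\varphi$ be a real polynomial on $\mathbb R^n$ of degree at most $m-1$. There are nonzero real polynomials $\Delta(u)$ and $P(u,s)$ with the following properties. The degree of $P$ is at most $N$ in $u$ and at most $(l-1)^n$ in $s$, and $P(g,\varphi)=0$. Whenever $\Delta(u)\neq0$, the point $u$ is a regular value of $g$, the polynomial $P(u,\cdot)$ is nonzero, and*

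$$P(u,s)P(u,s')\prod_{x\in g^{-1}(u)}(s-\varphi(x))(s'-\varphi(x))\ge0\quad\text{for all }s,s'\in\mathbb R.\tag{3}$$

*Proof* Since $g$ is surjective, its components are algebraically independent. The substitution $u=g(x)$ therefore makes $\mathbb R(x)$ a finite extension of $\mathbb R(u)$, say of degree $D_0$. Let $\chi(u,s)\in\mathbb R(u)[s]$ be the characteristic polynomial of $\varphi$ in this extension.

By generic freeness and generic smoothness, there is a nonzero $\Delta\in\mathbb R[u]$ such that $\mathbb R[x][1/\Delta(g)]$ is a free étale algebra of rank $D_0$ over $\mathbb R[u][1/\Delta]$. Thus, if $\Delta(u)\ne0$, the system $g(z)=u$ has exactly $D_0$ complex solutions, all nondegenerate, and

$$\chi(u,s)=\prod_{z\in\mathbb C^n,\ g(z)=u}(s-\varphi(z)).$$

For real $u$, the nonreal solutions form conjugate pairs. Hence $D_0\equiv\deg g\pmod 2$, and $D_0$ is odd.

Let $P\in\mathbb R[u,s]$ be an irreducible polynomial with $P(g,\varphi)=0$, and let $p(u)$ be its leading coefficient in $s$. Then $P/p$ is the minimal polynomial of $\varphi$. So $\chi=(P/p)^e$ for a divisor $e$ of $D_0$, and $e$ is odd. Replace $\Delta$ by $p\Delta$. For real $u,s$ with $\Delta(u)\ne0$, we obtain

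$$P(u,s)^e=p(u)^e\prod_{x\in g^{-1}(u)}(s-\varphi(x))\prod_{\{z,\bar z\}}|s-\varphi(z)|^2,$$

where the last product runs over the nonreal pairs. This proves (3).

It remains to bound the degrees. If $\varphi$ is constant, we can take $P=s-\varphi$. Otherwise let $d_0,d_1,\dots,d_n$ be the degrees of $\varphi,g_1,\dots,g_n$. Each monomial $u^\alpha s^j$ in Perron's relation satisfies $jd_0+\sum_i\alpha_id_i\le d_0\cdots d_n$. Therefore $|\alpha|\le N$ and $j\le(l-1)^n$. By Gauss's lemma, $P$ divides this relation, so it obeys the same bounds. □

We say that a function on $\mathbb R$ has *at most $k$ sign changes* if there are no $k+1$ pairwise disjoint bounded open intervals such that, at the two endpoints of each, it takes values of strictly opposite signs.

**Lemma 2** *For positive integers $N,D,k$ and $\eta\in(0,1]$, there is $\kappa>0$ with the following property. Let $0<r\le1$ and $\delta,M>0$. Let $Q(t,s)$ be a nonzero real polynomial, of degree at most $N$ in $t$ and at most $D$ in $s$, such that*

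(i) *$Q(t,\cdot)$ has at most $k$ sign changes for every $t\in\mathbb R$;*

(ii) *$Q(t,s)Q(t,-s)\le0$ for $0\le t\le r$ and $s\ge\delta$;*

(iii) *$Q(t,s)Q(t,-s)\ge0$ for $1\le t\le1+\eta$ and $0<s\le M$.*

*Then $\delta\ge\kappa r^{kN}M$.*

*Proof* By rescaling $s$, we may take $M=1$. Let $\delta_*(r)$ be the infimum of those $\delta$ for which such a $Q$ exists. It is finite, as $Q=s-t$ shows. It is nondecreasing in $r$, and it is semialgebraic by the Tarski–Seidenberg theorem.

Suppose that the lemma is false. The growth dichotomy and the monotonicity of $\delta_*$ then give $\gamma>kN$ such that $\delta_*(r)<r^\gamma$ for all small $r$. Choose $r_\nu\downarrow0$ and polynomials

$$Q_\nu(t,s)=\sum_jp_j^\nu(t)s^j=\sum_{i,j}c^\nu_{ij}t^is^j,\qquad\max_{i,j}|c_{ij}^\nu|=1,$$

that satisfy (i)–(iii) with $r=r_\nu$ and $\delta=r_\nu^\gamma$. Fix $\tau_0<-1$ with $kN|\tau_0|<\gamma$.

*Step 1: the logarithmic limit.* Put $\lambda_\nu=\log(1/r_\nu)$. After passing to a subsequence, $\lambda_\nu^{-1}\log|c^\nu_{ij}|\to w_{ij}\in[-\infty,0]$ for all $i,j$, and some $w_{ij}$ is zero. Define

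$$W_j(\tau)=\max_i\,(w_{ij}+i\tau),\qquad J=\{j:W_j\not\equiv-\infty\}.$$

For $j\in J$, the function $W_j$ is piecewise affine with slopes in $[0,N]$. Call $(\tau,\sigma)$ *regular* if $\max_{j\in J}(W_j(\tau)+j\sigma)$ is attained at a single index, and denote that index by $j(\tau,\sigma)$. For fixed $\tau$, all but finitely many $\sigma$ give regular pairs.

Fix $\tau$. For $j\in J$ and large $\nu$, consider the polynomial in $\xi$

$$\frac{p_j^\nu(e^{\lambda_\nu\tau}\xi)}{\max_i|c_{ij}^\nu|e^{i\lambda_\nu\tau}}.$$

Its largest coefficient has modulus one. Along a further subsequence, which may depend on $\tau$, these polynomials converge to nonzero polynomials. Choose $\xi\in[1,1+\eta]$ at which none of the limits vanishes, and put $t_\nu=e^{\lambda_\nu\tau}\xi$. Then $\lambda_\nu^{-1}\log|p_j^\nu(t_\nu)|\to W_j(\tau)$ for every $j$, including $j\notin J$.

Let $(\tau,\sigma)$ be regular and put $s_\nu=e^{\lambda_\nu\sigma}$. In $Q_\nu(t_\nu,\pm s_\nu)$, the term of index $j(\tau,\sigma)$ eventually dominates the sum of all the others. Hence

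$$\operatorname{sign}\big(Q_\nu(t_\nu,s_\nu)Q_\nu(t_\nu,-s_\nu)\big)=(-1)^{j(\tau,\sigma)}\quad\text{for large }\nu.\tag{4}$$

The points $t_\nu$ do not depend on $\sigma$.

*Step 2: the hypotheses in the limit.* If $\tau=\tau_0$ and $\sigma>-\gamma$, then eventually $t_\nu\le r_\nu$ and $s_\nu\ge r_\nu^\gamma$. By (ii) and (4), $j(\tau_0,\sigma)$ is odd wherever it is defined in this range. Likewise, (iii) shows that $j(0,\sigma)$ is even for $\sigma<0$.

Moreover, for each $\tau$, the parity of $j(\tau,\cdot)$ changes at most $k$ times. To see this, suppose that the parities alternate along $\sigma_0<\dots<\sigma_{k+1}$. Fix a large $\nu$ and put $b_i=e^{\lambda_\nu\sigma_i}$. By (4), for each $i=0,\dots,k$, the polynomial $Q_\nu(t_\nu,\cdot)$ has opposite signs at the ends of $(b_i,b_{i+1})$ or at the ends of $(-b_{i+1},-b_i)$. These $k+1$ intervals are disjoint, which contradicts (i).

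*Step 3: a slope estimate.* Let $\mu(\tau)$ be the measure of the set of $\sigma\in(-\gamma,0)$ for which $j(\tau,\sigma)$ is even. Step 2 gives $\mu(\tau_0)=0$ and $\mu(0)=\gamma$. The index $j$ is constant near each regular pair, so $\mu$ is continuous by dominated convergence.

Every nonregular pair lies on the graph of one of the functions

$$\sigma_{jj'}(\tau)=\frac{W_j(\tau)-W_{j'}(\tau)}{j'-j},\qquad j,j'\in J,\quad j<j'.$$

These functions are piecewise affine with slopes in $[-N,N]$. Add the constants $-\gamma$ and $0$ to this family. Divide $[\tau_0,0]$ into finitely many intervals, inside each of which all members of the family are affine and any two either coincide or never meet.

Over one such interval, $j$ is constant on each strip between consecutive graphs. Thus $\mu$ is the sum of the widths of the even strips between $-\gamma$ and $0$. A graph separating two strips of the same parity makes no net contribution to this sum. By Step 2, at most $k$ graphs separate strips of different parity. Hence $|\mu'|\le kN$ on each interval, and

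$$\gamma=\mu(0)-\mu(\tau_0)\le kN|\tau_0|<\gamma.$$

This contradiction proves the lemma. □

We can now prove the fibre inequality.

**Proposition 1** *Let $g$ be proper with odd $\deg g$, and let $\eta\in(0,1]$. There is $\kappa>0$, depending only on $m,l,n,\eta$, such that*

$$\max_{g(x)\in u+[0,r]v}|\varphi(x)|\ \ge\ \kappa\,r^\theta\min_{g(x)\in u+[1,1+\eta]v}|\varphi(x)|\tag{5}$$

*for all $u,v\in\mathbb R^n$, all $r\in(0,1]$, and all real polynomials $\varphi$ of degree at most $m-1$.*

*In particular, if such a $\varphi$ vanishes at all points over a nondegenerate segment of a line $L$, then it has a zero over every point of $L$.*

*Proof* Both extrema are taken over nonempty compact sets. We may assume that the minimum is positive. Choose $\delta$ larger than the maximum and $M>0$ smaller than the minimum. By properness, for every $u'$ close to $u$,

$$|\varphi|<\delta\ \text{ over }u'+[0,r]v,\qquad|\varphi|>M\ \text{ over }u'+[1,1+\eta]v.$$

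Take $\Delta$ and $P$ from Lemma 1, choose such a $u'$ with $\Delta(u')\ne0$, and put $Q(t,s)=P(u'+tv,s)$. This polynomial is nonzero. We check the hypotheses of Lemma 2.

For all but finitely many $t$, we have $\Delta(u'+tv)\ne0$. For these $t$, the fibre over $u'+tv$ has an odd number of points, at most $k$.

If $Q(t,s)Q(t,s')<0$, then (3) and the identity $P(g,\varphi)=0$ show that some value of $\varphi$ on the fibre lies strictly between $s$ and $s'$. This gives (i).

For $s'=-s$, the factors of the product in (3) are $\varphi(x)^2-s^2$. In the range of (ii) they are all negative, and their number is odd. In the range of (iii) they are all positive. This gives (ii) and (iii).

All three properties extend to the remaining $t$ by continuity. Lemma 2, with $D=(l-1)^n$, gives $\delta\ge\kappa r^\theta M$. Since $k\le(l-1)^n$, the constant can be chosen independently of $k$. Letting $\delta$ and $M$ tend to the two extrema proves (5).

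For the last assertion, let $u$ be the midpoint of the segment, let $w\in L$, and put $v=w-u$. For small $r$, the left side of (5) is zero. Thus, for every $\eta\in(0,1]$, the polynomial $\varphi$ has a zero over $w+[0,\eta]v$. As $\eta\downarrow0$, these zeros accumulate, by properness, at a zero over $w$. □

The last lemma connects these results with the leading tensors.

**Lemma 3** *Suppose that $l$ is even and that $g^\infty(x)\ne0$ for all $x\neq0$.*

(i) *The map $g$ is proper, $\deg g$ is odd, and there is $C_1>0$ with $\|f(x)\|\le C_1(1+\|g(x)\|)^\beta$ for all $x$.*

(ii) *If $t_\nu\to\infty$ and $g(z_\nu)/t_\nu\to d$, then a subsequence of $f(z_\nu)/t_\nu^\beta$ converges to $f^\infty(\zeta)$ for some $\zeta$ with $g^\infty(\zeta)=d$.*

*Proof* By homogeneity, there are $c,C>0$ such that

$$\|(1-t)g^\infty(x)+tg(x)\|\ge c\|x\|^{l-1}-C\quad\text{for all }x\in\mathbb R^n,\ t\in[0,1].$$

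This gives properness, the bound on $f$, and $\deg g=\deg g^\infty$. The map $g^\infty$ is odd, so its degree is odd by Borsuk's theorem.

In (ii), the same inequality shows that $z_\nu/t_\nu^{1/(l-1)}$ is bounded. Any cluster point $\zeta$ of this sequence has the stated properties. □

## 3 Main results

We begin with the criterion that involves no leading tensors.

**Theorem 2** *Let $f,g$ be given by (1). Suppose that $g$ is proper with odd $\deg g$, and that $f$ is pseudomonotone with respect to $g$ on $K$. Then $GVI(g,f,C)$ has exactly one solution value for every nonempty closed convex $C\subseteq K$ if and only if both of the following conditions hold.*

(E) *Over every half-line $u+[0,\infty)d\subseteq K$, with $d\ne0$, there is a point $x$ with $\langle f(x),d\rangle>0$.*

(U) *Every line $u+\mathbb Rd$ through two distinct points of $K$ contains a point $w$ such that $\langle f(x),d\rangle\ne0$ for all $x\in g^{-1}(w)$.*

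*If these conditions hold and $g$ is injective on $X$, then $GVI(g,f,K)$ has exactly one solution.*

The point $w$ in (U) may lie outside $K$, where no monotonicity of any kind is assumed. This will allow us to verify (U) from the leading tensors alone.

*Proof* Assume (E) and (U), and let $C\subseteq K$ be nonempty, closed and convex.

We start with existence. If $C$ is compact, consider

$$H(x,t)=g(x)-tP_C[g(x)-f(x)],\qquad t\in[0,1].$$

The map $g$ is bounded on the zeros of $H$, so these zeros form a bounded set. By homotopy invariance, $H(\cdot,1)$ has degree $\deg g\neq0$ on a large ball. It therefore has a zero, and this zero solves $GVI(g,f,C)$.

Now let $C$ be unbounded. For large $\nu$, let $x_\nu$ solve the problem on $C_\nu=\{w\in C:\|w\|\le\nu\}$. If $\|g(x_\nu)\|<\nu$ for some $\nu$, then $x_\nu$ solves the problem on $C$, by convexity. Otherwise, a subsequence of $g(x_\nu)/\nu$ converges to a unit vector $d$ in the recession cone of $C$.

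Let $y$ be any point over $C$. For large $\nu$ we have $\langle f(x_\nu),g(y)-g(x_\nu)\rangle\ge0$, and pseudomonotonicity gives $\langle f(y),g(y)-g(x_\nu)\rangle\ge0$. Dividing by $\nu$ and passing to the limit yields $\langle f(y),d\rangle\le0$. This contradicts (E) for any half-line in $C$ with direction $d$. So a solution exists.

We turn to uniqueness. Suppose that $x,y$ are solutions with $g(x)=u$ and $g(y)=u+d$, where $d\ne0$. Let $g(z)=u+td$ with $0<t<1$. Since $x$ and $y$ are solutions,

$$\langle f(x),g(z)-g(x)\rangle\ge0,\qquad\langle f(y),g(z)-g(y)\rangle\ge0.$$

Pseudomonotonicity gives $t\langle f(z),d\rangle\ge0$ and $(t-1)\langle f(z),d\rangle\ge0$. Thus the polynomial $\langle f(\cdot),d\rangle$ vanishes at all points over $u+(0,1)d$. By Proposition 1, it has a zero over every point of $u+\mathbb Rd$. This contradicts (U).

Conversely, assume that every nonempty closed convex $C\subseteq K$ has exactly one solution value. If (U) fails for a line $L$, then every point of $C=L\cap K$ is a solution value on $C$, a contradiction.

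Suppose that (E) fails for $C=u+[0,\infty)d$, so that $\langle f(\cdot),d\rangle\le0$ over $C$. A solution $x$ on $C$ satisfies $\langle f(x),d\rangle\ge0$. By surjectivity, there is $z$ with $g(z)=g(x)+d$. Pseudomonotonicity gives $\langle f(z),d\rangle\ge0$, and hence $\langle f(z),d\rangle=0$. So $g(z)$ is a second solution value, again a contradiction.

The final assertion is the case $C=K$. □

For the quantitative result, define

$$\omega(u,w)=\frac{\|u-w\|^{1+\theta}}{(1+\|u\|+\|w\|)^{\theta-\beta}},$$

where $\theta$ and $\beta$ are given by (2).

**Theorem 3** *Let $f,g$ be given by (1), and suppose that*

(H1) *$l$ is even and $g^\infty(x)\ne0$ for all $x\ne0$;*

(H2) *$\langle f^\infty(x),g^\infty(x)\rangle\ne0$ whenever $g^\infty(x)\in V\setminus\{0\}$.*

*Then there is $c>0$, depending only on $f$, $g$ and $V$, for which the following statements hold.*

(a) *Let $f$ be pseudomonotone with respect to $g$ on $K$. Then $GVI(g,f,K)$ has at most one solution value. It has one if, in addition, $\langle f^\infty(x),g^\infty(x)\rangle>0$ whenever $g^\infty(x)\in K^\infty\setminus\{0\}$. If $u$ is the solution value, then*

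$$\sup_{z\in X}\langle f(z),w-g(z)\rangle\ge c\,\omega(u,w)\quad\text{for all }w\in K.\tag{6}$$

(b) *Let $f$ be monotone with respect to $g$ on $K$. Then*

$$\langle f(x)-f(y),g(x)-g(y)\rangle\ge c\,\omega(g(x),g(y))\quad\text{for all }x,y\in X.\tag{7}$$

*For each $q\in\mathbb R^n$, the problem $GVI(g,f+q,K)$ has exactly one solution value $u(q)$. Moreover, there is $C>0$ such that, for all $q,q'\in\mathbb R^n$,*

$$\|u(q)-u(q')\|\le C\,(1+\|q\|+\|q'\|)^{\frac1\beta-\frac1\theta}\,\|q-q'\|^{\frac1\theta}.\tag{8}$$

*Proof* By Lemma 3(i), $g$ is proper with odd $\deg g$.

*Step 1: an estimate far along a line.* We claim that there are $C_0\ge1$ and $c_0>0$ such that

$$|\langle f(z),d\rangle|\ge c_0R^\beta\tag{9}$$

whenever $d\in V$ is a unit vector, $u\in\mathbb R^n$, $R\ge C_0(1+\|u\|)$ and $g(z)\in u+[R,2R]d$.

If not, there are unit vectors $d_\nu\in V$ and points $z_\nu$ with $g(z_\nu)=u_\nu+t_\nu d_\nu$, where

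$$t_\nu\to\infty,\qquad u_\nu/t_\nu\to0,\qquad\langle f(z_\nu),d_\nu\rangle/t_\nu^\beta\to0.$$

We may assume that $d_\nu\to d$. Lemma 3(ii) gives $\zeta$ with $g^\infty(\zeta)=d\in V\setminus\{0\}$ and $\langle f^\infty(\zeta),d\rangle=0$. This contradicts (H2).

The estimate (9) implies (U), both for $f$ and for each $f+q$.

*Step 2: an estimate on a segment of $K$.* For distinct $u,w\in K$, put

$$h=\|w-u\|,\qquad d=\frac{w-u}{h},\qquad\rho=1+\|u\|+\|w\|,\qquad S=u+[h/3,2h/3]d.$$

Let $C_1$ be as in Lemma 3. We claim that

$$\max_{g(z)\in S}|\langle f(z)-e,d\rangle|\ge c_1h^\theta\rho^{\beta-\theta}\quad\text{for all }e\in\mathbb R^n\text{ with }\|e\|\le C_1\rho^\beta,\tag{10}$$

where $c_1>0$ depends only on $f,g,V$.

Fix $C_2\ge C_0$ with $c_0C_2^\beta\ge2C_1$. Put $R=C_2\rho$ and $u_1=u+(h/3)d$. Since $1+\|u_1\|\le\rho$, the estimate (9) gives

$$|\langle f(z)-e,d\rangle|\ge\tfrac12c_0R^\beta\quad\text{over }u_1+[R,2R]d.$$

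Apply (5) with base point $u_1$, $v=Rd$, $r=h/(3R)\le1$ and $\eta=1$. The maximum in (10) is then at least $\tfrac12\kappa c_0(h/(3R))^\theta R^\beta$. This proves the claim. We set $c=c_1/3$.

*Step 3: proof of (a).* The uniqueness argument in Theorem 2 did not use (E). By Step 1, there is at most one solution value.

Assume the additional sign condition. Given a half-line $u+[0,\infty)d\subseteq K$, choose $z_\nu$ over $u+\nu d$. By Lemma 3(ii), a subsequence of $\langle f(z_\nu),d\rangle/\nu^\beta$ has a positive limit. So (E) holds, and Theorem 2 gives a solution.

Finally, let $u$ be the solution value. For $w=u$, (6) is clear. For $w\ne u$, pseudomonotonicity gives $\langle f(z),d\rangle\ge0$ over $S$. Hence

$$\langle f(z),w-g(z)\rangle\ge\tfrac h3\,|\langle f(z),d\rangle|\quad\text{over }S.$$

Now (10), with $e=0$, gives (6).

*Step 4: proof of (b).* Let $x,y\in X$, and put $u=g(y)$ and $w=g(x)$. We may assume that $u\neq w$. For $z$ over $S$, monotonicity applied to the pairs $(z,y)$ and $(x,z)$ gives

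$$0\le\langle f(z)-f(y),d\rangle\le\langle f(x)-f(y),d\rangle.$$

By Lemma 3(i), we may take $e=f(y)$ in (10). Multiplying by $h$ proves (7).

Next let $u+[0,\infty)d\subseteq K$ with $\|d\|=1$, and choose $z_t$ over $u+td$. By monotonicity, $\langle f(z_t),d\rangle$ is bounded below for $t>0$. By (9), it tends to $+\infty$. So (E) holds for every $f+q$. Since $f+q$ is also monotone with respect to $g$ on $K$, Theorem 2 gives exactly one solution value $u(q)$.

Let $x,x'$ be solutions for $q,q'$. Adding their variational inequalities gives

$$\langle f(x)-f(x'),u(q)-u(q')\rangle\le\|q-q'\|\,\|u(q)-u(q')\|.$$

Together with (7), this yields

$$c\,\|u(q)-u(q')\|^\theta\le\|q-q'\|\,(1+\|u(q)\|+\|u(q')\|)^{\theta-\beta}.\tag{11}$$

Take $q'=0$ and put $\rho=1+\|u(q)\|+\|u(0)\|$. If $\|u(q)\|\ge2(1+\|u(0)\|)$, then $\|u(q)-u(0)\|\ge\rho/3$, and (11) gives $c\rho^\beta\le3^\theta\|q\|$. Hence $\|u(q)\|\le C_3(1+\|q\|)^{1/\beta}$ for all $q$ and some constant $C_3$. Substituting this bound into (11) proves (8). □

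**Remark 1** Theorem 1 follows from Theorem 3(b). Condition (b) of Theorem 1 implies (H2) and shows that $g^\infty$ vanishes only at the origin. For $n\ge2$ the unit sphere is connected, so the form $\langle f^\infty,g^\infty\rangle$ has constant sign on it. Its degree $m+l-2$ is therefore even. By condition (c), one of $m,l$ is even, so both are, and (H1) holds. Condition (a) gives monotonicity and the injectivity of $g$ on $X$. Neither positive definiteness nor $g(0)\in K$ is used.

The first example shows that Theorem 2 applies when all three conditions of Theorem 1 fail.

**Example 1** Let $K=\mathbb R^2_+$, $p=(0,8)^\top$, and

$$g(x)=(-x_2^3,\ x_1^3)^\top,\qquad f(x)=(1+x_1^2)(g(x)-p).$$

(i) For $x=(1,0)^\top$ and $y=0$, we have $\langle f(x)-f(y),g(x)-g(y)\rangle=-6$. So even monotonicity fails.

(ii) The map $f^\infty=x_1^2g^\infty$ vanishes at $(0,1)^\top$, so condition (b) fails. Both $\langle x,f^\infty(x)\rangle$ and $\langle x,g^\infty(x)\rangle$ vanish at $(1,0)^\top$, so condition (c) fails.

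(iii) The map $g$ is a homeomorphism, so it is proper and $\deg g=\pm1$. For every $d$, the number $\langle f(x),d\rangle$ has the sign of $\langle g(x)-p,d\rangle$. This gives pseudomonotonicity, (E) and (U).

Theorem 2 therefore gives a unique solution, which is $(2,0)^\top$.

The second example shows that the exponents in (7) and (8) cannot be improved for injective $g$.

**Example 2** Let $m,l$ be even, let $n\geq2$, and let $K=\mathbb Re_1$, where $e_1$ is the first coordinate vector.

If $l=2$, take $g(x)=x$ and $f_i(x)=x_i^{m-1}$. Then $u(-se_1)=s^{1/(m-1)}e_1$ for $s\ge0$, and $\theta=m-1$.

If $l\ge4$, put $p=l-1$ and define, for $2\le i\le n$,

$$\begin{aligned}g_1(x)&=x_1+x_1^p,&\qquad g_i(x)&=x_i+x_i^p-x_{i-1}^p,\\ f_1(x)&=x_n^{m-1},& f_i(x)&=\Lambda(x_i-x_{i-1})^{m-1}.\end{aligned}$$

The triangular map $g$ is bijective and satisfies (H1). Thus $k=1$ and $\theta=N$. We have

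$$\langle f^\infty(x),g^\infty(x)\rangle=x_n^{m-1}x_1^p+\Lambda\sum_{i=2}^n(x_i-x_{i-1})^{m-1}(x_i^p-x_{i-1}^p).$$

The sum is nonnegative and vanishes only when all coordinates are equal. At such points of the unit sphere, the first term is positive. By compactness, the whole expression is positive on the sphere for large $\Lambda$, so (H2) holds.

On $X$ we have $x_i+x_i^p=x_{i-1}^p$ for $i\ge2$. Thus $x_n$ is a strictly increasing function of $x_1$, and $f$ is strictly monotone with respect to $g$ on $K$. Also $x_n\sim x_1^{p^{n-1}}$ as $x\to0$ in $X$. It follows that

$$\langle f(x)-f(0),g(x)-g(0)\rangle\sim\|g(x)-g(0)\|^{1+\theta}.$$

The solution for $q=-se_1$ satisfies $x_n^{m-1}=s$. Hence $\|u(-se_1)-u(0)\|\sim s^{1/\theta}$ as $s\downarrow0$.

The third example marks the limits of Theorem 3.

**Example 3** In each case, $K$ is the whole space.

(i) *The parity of $l$ is needed.* Let $g(x)=(x_1,\ x_1^2+x_2^2)^\top$ and $f(x)=(0,\ x_1^2+x_2^2)^\top$. All hypotheses of Theorem 3(b) hold, except that $l=3$. For $q=(1,0)^\top$ there is no solution. For $q=(0,-1)^\top$ the solution values fill $[-1,1]\times\{1\}$.

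(ii) *The solution itself need not be unique.* For $n=1$ and $f(x)=g(x)=x^3-x$, Theorem 3(b) applies. The solutions $-1,0,1$ share the value $0$.

(iii) *Weak homogeneity is not enough.* Let $n=1$, $g(x)=x$ and $f(x)=x-P_{[-1,1]}(x)$. Then $f$ is monotone and differs from the identity by a bounded function. The solution set is $[-1,1]$.

(iv) *Quasimonotonicity is not enough.* Let $n=1$, $g(x)=x$ and $f(x)=x^2(x-1)$. Conditions (H1) and (H2) hold, and $f(y)(x-y)>0$ implies $f(x)(x-y)\ge0$. Both $0$ and $1$ are solutions.

We close with two subclasses of the GPVI. Taking $K=\mathbb R^n_+$ in Theorem 3(b) gives the following strengthening of [14, Corollary 1] for the *generalized polynomial complementarity problem*.

**Corollary 1** *Let $l$ be even, let $\langle f^\infty(x),g^\infty(x)\rangle\ne0$ for all $x\ne0$, and let $f$ be monotone with respect to $g$ on $\mathbb R^n_+$. Then, for each $q\in\mathbb R^n$, the system*

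$$g(x)\ge0,\qquad f(x)+q\ge0,\qquad\langle f(x)+q,g(x)\rangle=0$$

*has a solution. All its solutions have the same value $u(q)=g(x)$, and (8) holds.*

For the *polynomial variational inequality*, $g(x)=x$. Then $l=2$, $k=1$ and $\theta=\beta=m-1$, so the exponents do not depend on the dimension.

**Corollary 2** *Let $g(x)=x$.*

(i) *Suppose that $f$ is monotone on $K$ and $\langle f^\infty(d),d\rangle\ne0$ for all $d\in V\setminus\{0\}$. Then $\langle f(x)-f(y),x-y\rangle\ge c\|x-y\|^m$ on $K$ for some $c>0$. The problem for $f+q$ has a unique solution, which is globally Hölder continuous in $q$ with exponent $1/(m-1)$.*

(ii) *If $f$ is pseudomonotone on $K$ and $\langle f^\infty(d),d\rangle>0$ for all $d\in V\setminus\{0\}$, then the problem for $f$ has a unique solution.*

(iii) *If $f$ is strictly monotone on $K$, then the problem for $f+q$ has a unique solution for every $q$.*

*Proof* Parts (i) and (ii) are cases of Theorem 3. For (iii), take a line $u+\mathbb Rd$ through two points of $K$. The polynomial $t\mapsto\langle f(u+td)+q,d\rangle$ is strictly increasing on the interval $\{t:u+td\in K\}$. It is therefore nonconstant, and it tends to $+\infty$ if this interval is unbounded above. So (U) and (E) hold, and Theorem 2 applies. □

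Part (iii) is elementary. It shows that the assumption $0\in K$ and the conditions on the leading tensor can be omitted from [14, Corollary 2] and [7, Proposition 4.3 of the arXiv version].

## 4 Conclusions

When $g$ is a proper polynomial map of odd topological degree, a polynomial that vanishes over a segment has a zero over every point of the line through that segment. For pseudomonotone pairs, this gave an exact criterion for a unique solution value on every nonempty closed convex subset of $K$. Under (H1) and (H2), the quantitative form of the same fact turned monotonicity into uniform monotonicity of power type, and gave Hölder stability of the solution value.

The exponent $\theta=k(m-1)(l-1)^{n-1}$ is optimal for injective $g$ and even $m,l$. We have not determined whether the factor $k$ is necessary when $g$ is not injective.
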